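# A STRONGLY POLYNOMIAL MAXIMUM FLOW ALGORITHM USING MA ORDERINGS, PREFLOWS AND FORESTS

Claude

*Autonomous unpublished manuscript*

*Abstract* Matsuoka and Fujishige gave a preflow algorithm, FMAP, that finds a maximum flow with $O(n\log nU)$ maximum adjacency (MA) orderings in a network with $n$ vertices, $m$ arcs and integer capacities at most $U$. They asked whether it has a better bound and whether it is strongly polynomial. We modify FMAP so that $O(m\log n)$ orderings suffice for arbitrary real capacities, and $O(\min\{m\log n,\ n\log 2U\})$ for integer capacities, at the same asymptotic cost per ordering. We also analyze FMAP itself, with its arc lists kept as queues as in the original implementation. It can run forever on real capacities, and it needs $\Omega(n\log nU)$ orderings in the worst case when $U\ge n^3$.

**Keywords**: Algorithm, maximum flow, MA ordering, preflow, strong polynomiality

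## 1. Introduction

MA orderings were developed by Nagamochi and Ibaraki [12] for edge-connectivity and were brought to the maximum flow problem by Fujishige [7]. With $n$ vertices, $m$ arcs and integer capacities at most $U$, his algorithm performs $O(n\log nU)$ iterations of $O(m+n\log n)$ time each. Its scaling versions [8] also have bounds that depend on $U$, and Shioura [15] found real capacities on which the original algorithm never stops. Matsuoka and Fujishige [11] introduced the preflow version FMAP and proved the same $O(n\log nU)$ bound for it [11, Theorem 3.3]. FMAP solves Shioura's instance in five iterations, and they left open whether it admits a better bound or is strongly polynomial.

We prove two results. First, we give a version of FMAP that needs $O(m^*\log n)$ iterations of $O(m+n\log n)$ time for arbitrary real capacities $c$, where

$$m^*=\sum_{j\in\mathbf Z}\min\{n,|A_j|\},\qquad A_j=\{a\mid a \text{ is an arc with } n^j\le c(a)<n^{j+1}\}.$$

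Since $m^*\le m$, this version is strongly polynomial, and on networks with $O(n)$ arcs it needs only $O(n\log n)$ iterations. For integer capacities $m^*\log n\le n\log nU$, so the new bound is never worse than the old one. To our knowledge, this is the first strongly polynomial bound for an MA-ordering maximum flow algorithm.

Second, we answer the questions of [11] for FMAP with the queue lists used there. However ties are broken, it fails to terminate on a network with 87 vertices and real capacities, and its iteration bound $O(n\log nU)$ is tight for $U\ge n^3$.

These results concern the MA-ordering method. Other methods give smaller running times: $O(nm)$ for real capacities [10, 13], and almost-linear time [2, 3] or, by a recent preprint, near-linear expected time [17] for polynomially bounded integers. We do not improve those bounds.

Several ingredients come from earlier work. Keeping the free arcs acyclic is the basis of the network simplex method [1], and Dadush, Koh, Natura and Végh [4] combine improving steps with support-reducing steps in linear programming. Charging work to arcs whose size is within a polynomial factor of the remaining flow is used by Orlin [13] and in [5]. Our main new step is Lemma 3.3, which bounds the progress of a single MA ordering in terms of the number of such arcs, without contracting or compacting the network. The golden-ratio recurrence in our instances goes back to Ford and Fulkerson [6]; see also Queyranne [14] and Zwick [18].

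Section 2 fixes notation and recalls FMAP. The new version is described and analyzed in Section 3. Section 4 constructs the hard instances for FMAP, and Section 5 concludes.

## 2. Preflows and MA Orderings

Let $G=(V,A)$ be a directed graph with source $s^+$, sink $s^-$ and positive real capacities $c$. We assume $m\ge n-1$ and exclude loops and parallel arcs; antiparallel arcs are allowed. Additions, subtractions and comparisons take unit time.

For $\varphi:A\to\mathbf R$, let $\partial\varphi(v)$ be the outflow minus the inflow at $v$. We call $\varphi$ a *preflow* if $0\le\varphi\le c$ and $\partial\varphi(v)\le0$ for all $v\ne s^+$. An arc $a$ has residual capacity $c(a)-\varphi(a)$ in its own direction and $\varphi(a)$ in the opposite one. A direction with positive residual capacity is a *residual arc*. We write $r(v,w)$ for the total residual capacity from $v$ to $w$, and put $\kappa(W)=\sum_{v\notin W,\,w\in W}r(v,w)$ for $W\subseteq V$.

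FMAP starts from the preflow that saturates the arcs leaving $s^+$ and is zero elsewhere. It then runs two *stages*. A stage has a target $t$ and an excess $e(v)\ge0$ at each $v\neq t$.

- In the first stage, $t=s^-$ and initially $e(s^+)=0$.
- In the second stage, $t=s^+$ and initially $e(s^-)=0$.

At all other vertices $e(v)=-\partial\varphi(v)$. A push along a residual arc moves excess from its tail to its head. An *iteration* consists of the following two operations.

**MA ordering.** Start with $v_0=t$. Given $W_l=\{v_0,\dots,v_{l-1}\}$, put $b(w)=\sum_{v\in W_l}r(w,v)$ for $w\notin W_l$, and choose as $v_l$ a vertex maximizing $b$. Stop when no unchosen vertex has positive $b$, and let $(v_0,\dots,v_k)$ be the result. The list $L_{v_l}$ consists of the residual arcs from $v_l$ to $W_l$, and $b(v_l)$ denotes their total capacity.

**Sweep.** For $l=k,\dots,1$, scan $L_{v_l}$ and push along each arc the smaller of its residual capacity and the current excess of $v_l$.

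The stage ends when an ordering has $e(v_1)=\dots=e(v_k)=0$. An iteration takes $O(m+n\log n)$ time [11].

An arc is appended to its list when its head is chosen, and the lists are queues in [11, Section 4.3]. Thus a vertex serves its earlier neighbors in the order in which they were chosen. Section 4 uses this *queue order*. Section 3 is valid for every scanning order.

## 3. A Strongly Polynomial Version of FMAP

Fix a stage. Add a vertex $\sigma$ and, for each $v\in V\setminus\{t\}$, a *slack edge* $(\sigma,v)$ with flow $-e(v)$, upper bound $0$ and no lower bound. Its residual capacity is $e(v)$ toward $v$ and $\infty$ toward $\sigma$. Arcs and slack edges are together called *edges*, and there are $\bar m=m+n-1$ of them. The two residual capacities of an edge $a$ add up to $c(a)$, where $c(a)=\infty$ for a slack edge.

A *state* is the vector of flows on all edges. Each operation below changes the state by a vector that satisfies flow conservation outside $\{\sigma,t\}$. The net amount brought to $t$ is the *gain* of the operation. The *gap* $\Delta$ of a state is the largest gain attainable within the bounds. An operation decreases $\Delta$ by exactly its gain, and the stage ends exactly when $\Delta=0$. Whenever $t\in W\subseteq V$, we have

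$$\Delta\le\kappa(W)+e(W\setminus\{t\}).\tag{1}$$

An edge is *free* if both of its residual capacities are positive. A state is *basic* if its free edges form a forest on $V\cup\{\sigma\}$ in which $\sigma$ and $t$ lie in different trees.

The new algorithm is initialized like FMAP and runs the following procedure in each stage.

**Procedure** Forest-FMAP($t$)

**Step 1**: (Ordering) Compute an MA ordering $(v_0,\dots,v_k)$. If $e(v_1)=\dots=e(v_k)=0$, return. Otherwise put
$$\Gamma\leftarrow\min_{1\le l\le k+1}\{\kappa(W_l)+e(W_l\setminus\{t\})\}.$$

**Step 2**: (Bounded sweep) At each $v\ne t$ set aside all but $\min\{e(v),\Gamma\}$ of the excess. Perform the sweep, and then put back what was set aside.

**Step 3**: (Restoring the forest) Let $F$ consist of the edges that were free both before and after Step 2. Call the other free edges *new*. For each new edge $a$ in turn do the following.

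- If $a$ closes a cycle with $F$, push as much as possible around the cycle, in the direction that moves $a$ toward the bound at which it lay before Step 2.
- If $a$ joins the tree of $\sigma$ to the tree of $t$, push as much as possible along the resulting path from $\sigma$ to $t$.
- In every case, add $a$ to $F$ and then delete from $F$ the edges that are no longer free.

Go to Step 1.

We first check that the algorithm is correct if it stops. In the first stage $s^+$ has no outgoing residual arc and no free edge, so the arcs at $s^+$ never change. Hence $\varphi$ remains a preflow, and it is maximum when $\Delta=0$. By flow decomposition, all remaining excess can be returned to $s^+$. In the second stage the gap therefore equals the total excess, and this stage ends with a maximum flow.

Both stages start in a basic state. In the first, the free edges form a star at $\sigma$ that avoids $t$. The second inherits the forest left by the first (Lemma 3.2), in which $s^+$ is isolated.

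For a given iteration, let $\Delta>0$ be the gap at its start, $\alpha$ the gain of Step 2, and $\delta\ge\alpha$ its total gain. The first lemma adapts [11, Lemma 3.2].

**Lemma 3.1.** *We have $\Delta\le\Gamma\le n\alpha$. If $\alpha<\Delta$, there is a set $W$ with $t\in W\subseteq V$ such that, at the start of the iteration, every edge with exactly one end in $W$ has residual capacity at most $\alpha$ in the direction entering $W$.*

*Proof.* Inequality (1) gives $\Delta\le\Gamma$. Let $l\geq 1$ be the least index for which $v_l$ has excess left after the sweep, not counting the part set aside. If there is none, put $l=k+1$ and $b(v_l)=0$.

During the sweep nothing leaves $W_l$, and at least $b(v_l)$ enters it. The vertices $v_1,\dots,v_{l-1}$ end with no usable excess. With $e$ denoting the excess before the sweep, it follows that

$$\alpha\ge b(v_l)+\sum_{v\in W_l\setminus\{t\}}\min\{e(v),\Gamma\}.$$

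If some term of the sum equals $\Gamma$, then $\alpha=\Gamma=\Delta$ and we are done. Otherwise $\alpha\ge b(v_l)+e(W_l\setminus\{t\})$. By the choice of $v_l$, every vertex of $V\setminus W_l$ has total residual capacity at most $b(v_l)$ into $W_l$. Hence $\Gamma\le nb(v_l)+e(W_l\setminus\{t\})\le n\alpha$, and $W=W_l$ has the required property. □

**Lemma 3.2.** *An iteration that starts in a basic state ends in a basic state, changes the flow on each edge by at most $Q\delta$, where $Q=3n^3$, and takes $O(m+n\log n)$ time.*

*Proof.* At the start of Step 3, $F$ is a forest separating $\sigma$ from $t$. Each push brings some edge of its cycle or path to a bound, so this property is preserved. At the end, $F$ is the set of all free edges.

The sweep works with total excess at most $n\Gamma\le n^2\alpha$, so Step 2 changes each edge by at most $n^2\alpha$. An arc becomes free only through a positive nonsaturating push, and each vertex makes at most one such push. Including slack edges, there are thus at most $2n$ new edges.

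A new edge is untouched in Step 3 until its turn, so the push around its cycle is at most $n^2\alpha$. The pushes along paths add up to $\delta-\alpha$. The total change on any edge is therefore at most $(2n+1)n^2\alpha+\delta-\alpha\le Q\delta$.

To obtain $\Gamma$, we maintain the sum of $b(w)$ over the unchosen vertices during the ordering. For Step 3 we store $F$ in dynamic trees with one value for each direction of an edge [9, 16]. These support linking, cutting, finding or changing a root, finding a path minimum and pushing along a path in $O(\log n)$ amortized time each. At most $3n$ edges are inserted, and each is deleted at most once, so $O(n)$ operations suffice. □

A basic state of a stage is determined by which edges are free and at which bounds the others lie. Indeed, two such states differ by a vector that is conserved outside $\{\sigma,t\}$ and supported on a forest separating $\sigma$ from $t$, and such a vector is zero. Every iteration has positive gain, so the stage terminates, even for real capacities.

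We now compare each state with the final state of its stage. Let $\mu(a)$ be the smaller of the two residual capacities of edge $a$ in the final state. That state is basic, so $\mu(a)>0$ for fewer than $n$ edges. In an iteration with gap $\Delta$, call $a$ *critical* if $\mu(a)$ or $c(a)$ belongs to

$$I(\Delta)=[\,\eta,\ 4Q\Delta\,],\qquad\text{where }\eta=\frac{\Delta}{6\bar m}.$$

**Lemma 3.3.** *If an iteration other than the last one of its stage has $\nu$ critical edges, then $\Delta\le6\nu\delta$.*

*Proof.* Since $\alpha\le\delta<\Delta$, Lemma 3.1 provides a set $W$. Call an edge *crossing* if it has exactly one end in $W$. Throughout the proof, "free" refers to the start of the iteration.

Let $\psi$ be the final state minus the state at the start of the iteration. On crossing edges we measure $\psi$ in the direction entering $W$. The gains of this and all later iterations add up to $\Delta$, so $|\psi(a)|\le Q\Delta$ for every edge by Lemma 3.2. Moreover,

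$$\Delta=\sum_{a\text{ crossing}}\psi(a),\qquad \psi(a)\le\delta\ \text{ for every crossing } a.\tag{2}$$

A noncritical edge $a$ has two further properties.

(i) If $a$ is not free, then $|\psi(a)|<\eta$.

(ii) If $a$ is crossing, then $\psi(a)>-\eta$.

Both are clear if $c(a)<\eta$, so suppose $c(a)>4Q\Delta$. A final residual capacity of $a$ that is at most $2Q\Delta$ must then equal $\mu(a)$, and is therefore less than $\eta$. In (i), the residual capacity that is now zero ends at $|\psi(a)|\le Q\Delta$, so $|\psi(a)|<\eta$. In (ii), the residual capacity entering $W$ ends at no more than $\delta+Q\Delta\le2Q\Delta$, and hence below $\eta$. Its final value is at least $-\psi(a)$, which proves (ii).

Consider the graph on $V\cup\{\sigma\}$ formed by the free edges that are neither critical nor crossing, and call its components *blocks*. Each block lies inside $W$ or outside $W$. Let $H$ be the set of free noncritical crossing edges. Because the state is basic, $H$ forms a forest on the blocks that separates the block of $\sigma$ from the block of $t$.

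Mark the blocks that contain $\sigma$, $t$ or an end of a critical edge. At most $2\nu+2$ blocks are marked, so at most $2\nu$ edges of $H$ join two marked blocks.

Let $C$ be an unmarked block, and let $d(C)$ be the number of edges with exactly one end in $C$. Those not in $H$ are noncritical and not free, so they satisfy (i). Those in $H$ satisfy (ii), and they are measured either all into $C$ or all out of $C$. Since $\psi$ is conserved on $C$, the positive values of $\psi$ on the edges of $H$ at $C$ add up to at most $\eta\,d(C)$. Hence the edges of $H$ that meet an unmarked block contribute at most $2\bar m\eta$ to the sum in (2).

The other edges of $H$ contribute at most $2\nu\delta$. The critical edges contribute at most $\nu\delta$, and by (i) the remaining crossing edges contribute at most $\bar m\eta$. Therefore

$$\Delta\le3\nu\delta+3\bar m\eta=3\nu\delta+\Delta/2.\qquad\square$$

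To count the iterations of a stage, we introduce weighted *items*.

- Each edge with $\mu(a)>0$ is an item of weight $1$. It is *relevant* to an iteration if $\mu(a)\in I(\Delta)$.
- Each nonempty class $A_j$ is an item of weight $\min\{n,|A_j|\}$. It is relevant if $c(a)\in I(\Delta)$ for some $a\in A_j$.

The total weight is less than $n+m^*$, which is $O(m^*)$ because $m^*\ge\min\{m,n\}\ge n-1$. By Lemmas 3.1 and 3.3, every iteration but the last satisfies

$$1\le\frac{\delta}{\Delta}\min\{n,6\nu\}\le\frac{6\delta}{\Delta}\cdot(\text{total weight of the relevant items}).\tag{3}$$

A fixed item is relevant only while $\Delta$ lies in an interval whose endpoints have ratio at most $\rho=24Q\bar mn=n^{O(1)}$. Sum $\delta/\Delta$ over the iterations that start in this interval. The last term is at most $1$. Every other term is at most $\ln\Delta-\ln(\Delta-\delta)$, and these bounds telescope to at most $\ln\rho$. Summing (3) over all iterations thus shows that their number is $O(m^*\log n)$.

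For integer capacities, each gain is an integer at least $\max\{1,\Delta/n\}$, and initially $\Delta\le nU$. After $\lceil n\ln U\rceil$ iterations we have $\Delta\le n$, and at most $n$ iterations remain.

Finally, the algorithm only adds, subtracts and compares. For rational input, all its finite values share the common denominator of the capacities and are at most a polynomial in $n$ times their sum. It therefore runs in polynomial space. This proves our main theorem.

**Theorem 3.4.** *For arbitrary positive real capacities, Forest-FMAP finds a maximum flow in $O(m^*\log n)$ iterations and $O(m^*(m+n\log n)\log n)$ time, where $m^*\le m$. In particular, it is strongly polynomial. For integer capacities at most $U$, the number of iterations is $O(\min\{m^*\log n,\ n\log2U\})$.*

For example, $O(n\log n)$ iterations suffice if $m=O(n)$. The same holds at any density if the capacities take a bounded number of distinct values.

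## 4. Worst-Case Instances for FMAP

In this section FMAP is the unmodified algorithm with queue order and arbitrary tie-breaking. Only its first stage is needed, so $t=s^-$.

Our network contains $N$ gadgets, which deliver flow to $t$ in turn, one per iteration. In the two iterations after a gadget has delivered, its leftover excess rebuilds it at a smaller scale.

### 4.1. Numerical setup

Let $N\ge6$ with $N\equiv2\pmod4$, and let $R$ be a positive integer or $\infty$. A sequence $(T_i)$, indexed by the integers $i\le R+5N$, is *admissible* if it is positive, strictly decreasing, and satisfies

$$T_i=T_{i+N}+T_{i+2N},\qquad T_{i-2}<T_i+T_{i+2N}\qquad(i\le R+3N).\tag{4}$$

Put $D_i=T_i+T_{i+2N}$. Then $(D_i)$ is positive and strictly decreasing, and wherever the terms are defined,

$$D_i=D_{i+N}+D_{i+2N},\qquad T_i-D_{i+N}=T_{i+4N}.\tag{5}$$

**Real sequence.** For $R=\infty$ take $T_i=\gamma^{i/N}$ with $\gamma=(\sqrt5-1)/2$. This is admissible because $1=\gamma+\gamma^2$ and $\gamma^{-1/3}<1.2<1+\gamma^2$.

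**Integer sequence.** For $R=JN$, let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and put

$$a_{sN+d}=NF_{s+2}+dF_{s+1}\quad(s\ge0,\ 0\le d<N),\qquad T_i=a_{R+5N-i}.$$

For $\ell=sN+d$ we have $a_{\ell+2N}=a_{\ell+N}+a_\ell$ and $a_{\ell+1}-a_\ell=F_{s+1}>0$. If $s\ge2$, then also

$$a_{\ell+2}-a_\ell\le F_{s+3}\le5F_s<NF_s\le a_{\ell-2N}.$$

So this sequence is admissible, and $T_0=NF_{J+7}\le2^{J+5}N$.

### 4.2. Problem instances

Besides $s^+$, $t$ and a vertex $z$, the network has the vertices

$$x_i,p_i,q_i\ \ (i \bmod 4),\qquad f_i,y_i,g_i,h_i\ \ (i\bmod 2N),\qquad u_i\ \ (i\bmod 4N).$$

There are $12N+15$ vertices in all. *Gadget* $i$ consists of the vertices of types $f,y,g,h,u$ whose index is congruent to $i$ modulo $N$.

The vertices are joined by *links*, each from a *parent* to a *child*. For every integer $i$ the parents are as follows.

| Child | Parents |
|---|---|
| $x_i$ | $z$ |
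| $p_i$ | $x_i$ |
| $q_i$ | $p_i$ |
| $f_i$ | $x_i$ |
| $y_i$ | $f_i,\ x_{i-1},\ q_{i+1}$ |
| $g_i$ | $y_i,\ p_{i+1}$ |
| $h_i$ | $f_i,\ g_i,\ g_{i+N},\ x_{i+1}$ |
| $u_i$ | $h_i$ |
| $t$ | all $u_i$ |

The links form an acyclic graph, in which $h_i$ has the two children $u_i$ and $u_{i+2N}$. The links $(x_i,p_i)$ and $(p_i,q_i)$ have *weight* $1$, the links $(f_i,h_i)$ have weight $3$, and all others have weight $2$.

Put $K=9NT_0$. A link $(v,w)$ stands for two antiparallel arcs such that $r(v,w)+r(w,v)$ is $K$ times its weight. Pushes do not change this sum. We call $r(v,w)$ the *value* of the link.

For an integer $\tau$ with $0\le\tau\le R$, put $j=\tau+N-2$ and $k=\tau-1$. *Configuration* $S(\tau)$ has the following link values, and all other values are zero.

(a) For $\tau\le i<\tau+4N$: $\ r(h_i,u_i)=r(u_i,t)=T_i$.

(b) For $\tau\le i\le\tau+N-3$:
$$r(x_i,f_i)=D_{i-N},\qquad r(f_i,y_i)=r(y_i,g_i)=D_i,$$
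$$r(f_i,h_i)=r(g_i,h_{i+N})=D_{i+N},\qquad r(g_i,h_i)=D_{i+2N}.$$

(c) For gadget $j$:
$$r(x_{\tau-1},y_j)=r(y_j,g_j)=r(g_j,h_j)=D_j,\qquad r(x_{\tau-1},h_{j+N})=D_{j+N}.$$

(d) For gadget $k$:
$$r(f_k,y_k)=r(y_k,g_k)=D_k,\qquad r(g_k,h_{k+N})=D_{k+N},\qquad r(g_k,h_k)=D_{k+2N}.$$

(e) For $i\not\equiv\tau-1\pmod4$, $r(z,x_i)$ is the total value of the links from $x_i$ to its children.

The links in (c) exist because $j\equiv\tau$ and $j+N\equiv\tau+2\pmod4$.

The excess of each vertex other than $s^+$ and $t$ is defined as the total value of the links to its children minus the total value of the links from its parents. Every push preserves this relation, so we need only follow the link values. By (5), the excess is positive at $z$, $x_{\tau-1}$ and $f_k$, and zero elsewhere.

The input network has the residual capacities of $S(0)$ as its capacities, with arcs of capacity zero omitted. It also has arcs from $s^+$ to $z$, $x_{-1}$ and $f_{-1}$, whose capacities are the three excesses. The initialization of FMAP then produces $S(0)$, and $s^+$ never appears in an ordering.

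### 4.3. Behavior of FMAP

The link values of $S(\tau)$ form an acyclic flow that carries all the excess to $t$. Its value is at most $4NT_0<K/2$. This gives two rules.

**Ordering rule.** For an unchosen vertex $w$, let $\omega(w)$ be the total weight of its links from chosen parents. Then $|b(w)-\omega(w)K|<K/2$, so the next vertex always maximizes $\omega$. In particular, as long as a chosen vertex has an unchosen child, the next vertex is a child of a chosen vertex.

**Sweep rule.** A vertex offers its excess to its earlier neighbors in the order in which they were chosen. A child accepts up to the value of the link. A parent accepts everything that is left.

**Lemma 4.1.** *For $0\le\tau<R$, one iteration of FMAP transforms $S(\tau)$ into $S(\tau+1)$.*

*Proof.* Put $M=D_{\tau+N}$ and $k'=k+N$. From (a)–(d) we read off the following fact.

($*$) At every vertex other than $z$, the $x_i$ and $f_\tau$, the links to the children have total value less than $D_{\tau-N}$.

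We determine the ordering in four parts and then follow the sweep.

*Up to $f_\tau$.* The first vertex after $t$ is $u_\tau$. Let $E$ consist of $t$ and the vertices $h_i,u_i,u_{i+2N}$ with $i\ge\tau$ and $T_i\ge M$. By (4) and (5), these indices include $\tau$ and are at most $\tau+N-3$, so they fall under (b). Note that $E$ contains all children of its members.

Suppose that all vertices chosen so far lie in $E$. The first unchosen vertex among $u_\tau,h_\tau,f_\tau$ then has $b\ge M$. A vertex outside $E\cup\{f_\tau\}$ with positive $b$ is one of the following:

- $u_i$ with $b=T_i<M$;
- $f_i$ with $i>\tau$ and $b=D_{i+N}<M$;
- $g_i$ with $i\ge\tau$ and $b=D_{i+2N}<M$.

Hence the first vertex chosen outside $E$ is $f_\tau$, and it comes after $h_\tau$.

*Up to $x_\tau$.* By the ordering rule, the remaining descendants of the chosen vertices come next. They lie in $E$ or in gadget $\tau$. At this point $b(x_\tau)=D_{\tau-N}$, while $z$ and the other $x_i$ have $b=0$. By ($*$), $x_\tau$ is chosen. No vertex of gadget $j$ or gadget $k$ precedes it.

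*The descendants of $x_\tau$.* The unchosen descendants of $x_\tau$ come next, each after one of its parents. The descendants of $x_\tau$ are

- $p_\tau$, $q_\tau$, $t$, all $h_i$ and all $u_i$;
- the $f_i$ with $i\equiv\tau\pmod 4$;
- the $y_i$ and $g_i$ with $i\not\equiv\tau+2\pmod4$.

Call a parent *available* if it is $x_\tau$ or one of these descendants.

In gadget $j$, the only available parents of $y_j$, $g_j$ and $h_{j+N}$ are $f_j$, $y_j$ and $g_j$, respectively. Those of $h_j$ are $f_j$ and $g_j$. The link $(f_j,h_j)$ is heavier than $(f_j,y_j)$. Writing $\prec$ for "is chosen before", we obtain

$$x_\tau\prec f_j\prec h_j\prec y_j\prec g_j\prec h_{j+N}.\tag{6}$$

In gadget $k$, both $h_k$ and $y_{k'}$ are children of $x_\tau$. The available parents of the other vertices concerned are $y_{k'}$ for $g_{k'}$; $g_{k'}$ and $g_k$ for $h_{k'}$; $p_\tau$ and $y_k$ for $g_k$; and $q_\tau$ for $y_k$. The vertices $p_\tau$ and $q_\tau$ have $\omega\le1$, so they wait while any unchosen vertex has $\omega\ge2$. It follows that

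$$x_\tau\prec h_k\prec p_\tau,\qquad x_\tau\prec y_{k'}\prec g_{k'}\prec h_{k'}\prec p_\tau\prec g_k\prec q_\tau\prec y_k.\tag{7}$$

In both gadgets, each $u_i$ follows its parent $h_i$.

*The remaining vertices.* The chosen set now consists of $x_\tau$ and its descendants. We have $b(z)\ge D_{\tau-N}$ and

$$b(x_{\tau-1})=D_j+D_{j+N}=D_{\tau-2}<D_{\tau-N},$$

while $b(x_{\tau+1})=b(x_{\tau+2})=0$. By ($*$), $z$ is next. All remaining vertices except $s^+$ follow it, including $x_{\tau-1}$ and every $f_i$ with $i\equiv\tau-1\pmod 4$.

*The sweep.* We apply the sweep rule to the three excesses.

1. The vertex $f_k$ sends its excess $D_k$ to $y_k$. By (7), $y_k$ passes it to $g_k$, which uses it up by saturating its links to $h_k$ and $h_{k'}$. Then $h_k$ sends $D_{k+2N}$ to $x_\tau$, and $D_{k+N}$ travels along $h_{k'},g_{k'},y_{k'},x_\tau$. Gadget $k$ now has the values (c) of $S(\tau+1)$.

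2. The vertex $x_{\tau-1}$ sends $D_j$ to $y_j$, sends $D_{j+N}$ to $h_{j+N}$, and sends the rest to $z$. By (6), the first amount travels along $y_j,f_j,x_\tau$. The second travels along $h_{j+N},g_j,h_j,f_j,x_\tau$ and lowers $r(g_j,h_j)$ from $D_j$ to $D_{j+2N}$. The link $(x_\tau,f_j)$ acquires the value $D_j+D_{j+N}=D_{j-N}$. Gadget $j$ now has the values (b) for $i=j$.

3. The vertex $z$ saturates its link to $x_\tau$, its only earlier neighbor. The only earlier vertex to which $x_\tau$ has a residual arc is $f_\tau$, and it receives $D_{\tau-N}$. In turn, $f_\tau$ sends $M$ to $h_\tau$ and keeps $D_\tau$. The amount $M$ passes through $u_\tau$ to $t$, which lowers both link values on the way to $T_\tau-M=T_{\tau+4N}$. This gives (a) and (d) of $S(\tau+1)$.

No other vertex pushes a positive amount. Now $r(z,x_\tau)=0$ and the other three $x_i$ have no excess, so (e) holds as well. □

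With the real sequence and $N=6$, Lemma 4.1 gives an infinite run on 87 vertices.

With the integer sequence, it gives at least $JN$ iterations, and all capacities are integers at most $3K\le864N^22^J$. There are $28N+12$ links, and hence at most $56N+27$ arcs.

Now let $n$ be large, let $4n\le m\le n^2/5$, and let $U\ge n^3$. Take the largest $N\equiv2\pmod4$ with $12N+15\le n/2$, and put $J=\lfloor\log_2(U/(2n^2))\rfloor$. The capacities are then at most $U$. Since $U/n^2\ge(nU)^{1/4}$, we have $JN=\Omega(n\log nU)$.

Add extra vertices until there are $n$, each with a unit arc to $t$. This makes at most $10n/3$ arcs, so we can also add $\Omega(m)$ antiparallel pairs of unit arcs among the extra vertices without exceeding $m$ arcs. The extra vertices never have excess and do not affect $b$ at the original vertices, so Lemma 4.1 still applies. In every iteration, one arc of each added pair is put in a list. We have proved the following.

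**Theorem 4.2.** *Suppose that FMAP scans its lists in queue order and breaks ties arbitrarily.*

(1) *There is a network with 87 vertices and real capacities on which it does not terminate. On the same vertex set, integer capacities can force arbitrarily many iterations. Hence FMAP is not strongly polynomial.*

(2) *For all sufficiently large $n$, all $m$ with $4n\le m\le n^2/5$ and all $U\ge n^3$, there is a network with $n$ vertices, at most $m$ arcs and integer capacities at most $U$ on which it needs $\Omega(n\log nU)$ iterations and $\Omega(nm\log nU)$ time.*

In this range the iteration bound of [11, Theorem 3.3] is therefore tight, and so is its time bound when $m\ge n\log n$. On the instances with $m=4n$, Forest-FMAP needs only $O(n\log n)$ iterations, however large $U$ is.

## 5. Conclusion

Bounding the sweep and keeping the free edges acyclic makes the MA-ordering preflow algorithm strongly polynomial, without raising the asymptotic cost of an iteration. FMAP with queue lists is not strongly polynomial, and its known iteration bound is tight for $U\ge n^3$. In our hard instances the total excess equals the gap, so the bound $\Gamma$ alone would change nothing; it is the forest step that removes the slow convergence.

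Our lower bound does not cover other scanning orders. We also do not know whether $O(n\log n)$ MA orderings can suffice for all dense networks, and we have not tested the new version experimentally.
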